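# Which Counterfactual Utilities Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual utility scores a decision using all of a unit's potential outcomes. Its expectation is rarely identified, so a common target is the policy with the smallest worst-case expected utility loss. We determine when this policy can be learned without assumptions on the outcome distributions, and how fast. The answer covers every bounded measurable utility, any finite number of treatments, and general outcome spaces. It is given by one combinatorial quantity, which we call the lock dimension. This dimension equals one at every scale exactly when policy comparisons are identified. It is finite at every scale exactly when the minimax policy is learnable. Its growth determines the minimax rate up to a factor $n^{o(1)}$, and up to logarithms when the growth is a power law. A plug-in policy attains this rate, and the lower bounds hold even for a choice between two policies. We apply the theory to "do no harm" utilities. With one continuous endpoint, they are learnable at nearly the parametric rate. With two, the minimax policy relative to standard care remains learnable, but the minimax regret policy does not.

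## 1 Introduction

The Hippocratic instruction to help, or at least to do no harm, compares what happens to a patient with what would have happened otherwise. Consider a physician who follows it when evaluating a drug that affects both pain and mobility. She counts a patient as harmed if the drug leaves either one worse than it would have been. No trial reveals how many patients are harmed, so she guards against the worst case. She could measure her loss against standard care, or against the best decision for the true population. With infinite data, both criteria can be computed. We show that the first can be learned at nearly the usual rate, whereas no trial size suffices for the second.

Ben-Michael, Imai, and Jiang (2024) introduced policy learning with such utilities, for two treatments and a binary outcome. They left multiple treatments and continuous outcomes to future work. Their guarantee also includes the error of certain intermediate classifiers, a term with no counterpart in standard policy learning. Both points lead to the same question. Which counterfactual preferences can a decision maker act on after a finite experiment, and how large must the experiment be?

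We answer it with a quantity that plays the role for utilities that the VC dimension plays for policy classes. Call a group of hypothetical patients *locked* if, after an identifiable part of the loss is removed, any re-pairing of two of their potential outcomes lowers the loss by at least $\gamma$. Let $\dim_\gamma$ be the size of the largest such group. The minimax policy is learnable if and only if $\dim_\gamma<\infty$ for all $\gamma>0$. For a utility whose policy comparisons are not identified, with $n$ units and $S$ covariate strata, the optimal excess loss is
$$
\sup_{0<\gamma\le1}\ \gamma\,\min\Big\{1,\sqrt{S\dim_\gamma/n}\Big\},
$$
up to a factor $n^{o(1)}$.

**Related literature.** Minimax treatment choice under partial identification goes back to Manski (2005). Koch, Imai, and Strzalecki (2026) axiomatize counterfactual utilities. Koch and Imai (2025) show that policy comparisons are identified exactly for additive utilities, which form the case $\dim_\gamma\equiv1$ of our theory. Ben-Michael (2025) and Zhang, Luo, and He (2026) give upper bounds for policy learning with finitely many outcome levels, using margin conditions and accurate nuisance estimates. Fan and Park (2010), Kallus (2022), and Ober-Reynolds (2023) estimate sharp bounds for particular classes of functionals. Ji, Lei, and Spector (2023) and Voronin (2025) obtain bounds that are valid on one side under weak conditions. These works do not characterize when the sharp criterion can be learned.

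The worst-case loss is a multi-marginal optimal transport value. Rates for estimating transport values are known under metric or smoothness conditions on the cost (Niles-Weed and Rigollet, 2022; Manole and Niles-Weed, 2024). Hundrieser, Staudt, and Munk (2022) give general upper bounds for two marginals through the entropy of the dual potentials. We obtain upper and lower bounds for every bounded measurable cost and any number of marginals.

Our dimension is scale-sensitive in the manner of Alon et al. (1997). For two treatments it is a margin version of tropical rank (Develin, Santos, and Sturmfels, 2005). The upper bound uses sample compression (Littlestone and Warmuth, 1986) and a sampling argument in the style of Clarkson (1995). The lower bound uses moment matching (Lepski, Nemirovski, and Spokoiny, 1999; Cai and Low, 2011) and the paired perturbations of Paninski (2008). The main new steps are to extract a lock from any failure of compression, and to use the upper bound, at a suitable scale, inside the lower bound.

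**Paper outline.** Section 2 sets up the problem and Section 3 defines the dimension. Section 4 states the learning results, Section 5 applies them, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation and assumptions

There are $K\ge2$ treatments, labeled $0,\dots,K-1$. Outcomes lie in a standard Borel space $\mathcal Y$. A *profile* is a vector $y=(y_0,\dots,y_{K-1})\in\mathcal Y^K$. Each unit has a profile of potential outcomes $\mathbf Y=(Y(0),\dots,Y(K-1))$ and a covariate $X\in[S]=\{1,\dots,S\}$. Section 4.3 treats general covariates. We observe $n\ge3$ independent copies of $(X,D,Y(D))$.

**Assumption 1** (Ignorability and overlap). $D$ is independent of $\mathbf Y$ given $X$, and $\Pr(D=d\mid X)\ge\eta$ for all $d$, where $0<\eta\le1/K$ is fixed.

This identifies $p(x)=\Pr(X=x)$ and the marginals $\mu^x=(\mu_0^x,\dots,\mu^x_{K-1})$, where $\mu_k^x$ is the law of $Y(k)$ given $X=x$. Every coupling of these marginals is compatible with the data. We assume nothing else about the distribution.

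### 2.2 Worst-case expected utility loss

Fix a Borel utility $u(d;y)\in[0,1]$. With known treatment costs $c(d,x)\in[0,3]$, a deterministic policy $\pi$ has value $\mathbb E[u(\pi(X);\mathbf Y)-c(\pi(X),X)]$. The *contrast*
$$\ell_{d'd}(y)=u(d';y)-u(d;y)$$
is the loss from choosing $d$ instead of $d'$. For Borel $\ell:\mathcal Y^K\to[-1,1]$, let
$$
W_\ell(\mu)=\sup\Big\{\int\ell\,d\nu:\ \nu\text{ is a coupling of }\mu_0,\dots,\mu_{K-1}\Big\}.
$$
This function is concave. Gluing $\nu$ to maximal couplings shows that
$$
|W_\ell(\mu)-W_\ell(\mu')|\le2\sum_k\mathrm{TV}(\mu_k,\mu_k').\tag{1}
$$

Fix a nonempty set $\mathcal C$ of comparison treatments. The worst-case expected utility loss is
$$
R_{\sup}(\pi)=\sum_xp(x)\max_{d'\in\mathcal C}\Big\{W_{\ell_{d'\pi(x)}}(\mu^x)+c(\pi(x),x)-c(d',x)\Big\}.\tag{2}
$$
Taking $\mathcal C=\{0\}$ gives the *baseline criterion*, the loss relative to standard care. Taking all treatments gives the *regret criterion*, the loss relative to an oracle who knows the joint law. For $K=2$, the three possible sets $\mathcal C$ give the three criteria of Ben-Michael et al. (2024).

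We measure the difficulty of the utility by
$$
\mathcal M(n,S)=\sup_{\Pi,\,c}\ \inf_{\hat\pi}\ \sup_P\ \mathbb E\Big[R_{\sup}(\hat\pi)-\min_{\pi\in\Pi}R_{\sup}(\pi)\Big].
$$
The learner knows the policy class $\Pi$ and the costs, and returns $\hat\pi\in\Pi$, possibly at random. The law $P$ ranges over all those satisfying Assumption 1. The supremum over costs excludes problems that are easy only because a treatment is priced out of contention.

### 2.3 Additive utilities: A review

A function is *additive* if it has the form $\sum_kf_k(y_k)$. We call $u$ additive if all its contrasts are. These are exactly the utilities for which differences in value are identified (Koch and Imai, 2025). In a randomized trial, such differences can be estimated by inverse probability weighting. One can then choose between two policies with excess loss $O(n^{-1/2})$, however large $\mathcal Y$ and $S$ are.

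## 3 The lock dimension of a counterfactual utility

### 3.1 Locked profiles

Given profiles $y^1,\dots,y^m$ and indices $\mathbf i=(i_0,\dots,i_{K-1})\in[m]^K$, the *recombination* $y^{\mathbf i}=(y_0^{i_0},\dots,y_{K-1}^{i_{K-1}})$ takes its $k$th potential outcome from profile $i_k$.

**Definition.** Profiles $y^1,\dots,y^m$ form a *$\gamma$-lock* for $\ell$ if there are treatments $a\ne b$ and real numbers $g_k(i)$ such that
$$
\ell(y^i)=\sum_kg_k(i)\quad\text{for all }i,\qquad
\ell(y^{\mathbf i})\le\sum_kg_k(i_k)-\gamma\,\mathbb 1\{i_a\ne i_b\}\quad\text{for all }\mathbf i.\tag{3}
$$
The *lock dimension* $\dim_\gamma(\ell)$ is the supremum of the sizes of $\gamma$-locks. We write $\dim_\gamma$ for its maximum over the contrasts $\ell_{d'd}$ with $d'\in\mathcal C$ and $d\neq d'$.

The numbers $g_k$ describe an identifiable part of the loss. The remainder is largest when outcomes $a$ and $b$ are paired exactly as in the lock. A single profile is always a lock, so $\dim_\gamma\ge1$.

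Define the rate function
$$
\psi(t)=\sup_{0<\gamma\le1}\gamma\min\Big\{1,\sqrt{\dim_\gamma/t}\Big\},\qquad t>0.
$$
We will often use that $\psi$ is nonincreasing, that $\sqrt t\,\psi(t)$ is nondecreasing, and that $\psi=1$ on $(0,1]$.

### 3.2 Computing the dimension

**Proposition 3.1** (Rules for the lock dimension). Let $\ell$ be bounded, with range in an interval of length $\omega$.

(a) Adding an additive function leaves $\dim_\gamma(\ell)$ unchanged. Moreover, $\dim_\gamma(\ell)=1$ for all $\gamma>0$ if and only if $\ell$ is additive.

(b) $\dim_\gamma(\max_{j\le q}\ell_j)\le\sum_{j\le q}\dim_\gamma(\ell_j)$.

(c) Suppose that, for all but at most one $k$, $\ell$ is nondecreasing in $y_k$ with respect to some total preorder on $\mathcal Y$. Then $\dim_\gamma(\ell)\le1+\omega/\gamma$.

(d) Suppose that, for all but at most one $k$, $\ell$ is 1-Lipschitz in $y_k$ for a metric $\rho$. Then $\dim_\gamma(\ell)$ is at most the largest number of points in $\mathcal Y$ at mutual distance at least $\gamma$.

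The usual way to bound the error of an empirical transport value is to bound the complexity of its dual potentials. With three treatments this can give the wrong answer. Let $y_0$ be an integer, let $y_1,y_2$ be finite sets of integers, and put
$$\ell(y)=\mathbb 1\{y_1\ne y_2\text{ or }y_0\in y_1\}.\tag{4}$$
The potentials $\sup_{y_1,y_2}\{\ell(\cdot,y_1,y_2)-f_1(y_1)-f_2(y_2)\}$ include the indicator of every finite set, so they have infinite VC dimension. Yet $\dim_\gamma(\ell)\le2$ for all $\gamma$, as we verify in the appendix.

## 4 Learning a policy from data

### 4.1 Estimation algorithm

Replace $p(x)$ and $\mu_k^x$ in (2) by their empirical versions, and minimize over $\Pi$. Each estimate $\widehat W$ is the value of a finite linear program. We set $\widehat W=0$ in a stratum with an empty treatment arm. This *plug-in policy* has no tuning parameters and does not use the dimension.

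### 4.2 Excess worst-case expected utility loss

Below, $C$ and $\kappa$ are positive constants that may change between occurrences. They may depend on $K$, $\eta$, and $u$, but not on $n$ or $S$.

**Theorem 4.1** (Learnability). For any fixed $S\ge2$, the following are equivalent.

1. $\mathcal M(n,S)\to0$ as $n\to\infty$.
2. The expected excess loss of the plug-in policy tends to zero uniformly in $\Pi$, $c$, and $P$.
3. $\dim_\gamma<\infty$ for every $\gamma>0$.

If $\dim_\gamma=\infty$ for some $\gamma\le1$, then $\mathcal M(n,S)\ge\gamma/100$ for every $n$.

**Theorem 4.2** (Minimax rate). For every nonadditive utility and all $n\ge3$ and $S\ge2$,
$$
\kappa\,\psi(n/S)\,e^{-C\sqrt{\log n\,\log\log n}}\ \le\ \mathcal M(n,S)\ \le\ C\,\psi(n/S)\log^2n .
$$
The plug-in policy attains the upper bound for every utility, with a constant depending only on $K$ and $\eta$. If $u$ is nonadditive and $\dim_\gamma\asymp\gamma^{-\alpha}$ as $\gamma\to0$ for some $\alpha\ge0$, then, up to powers of $\log n$,
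$$
\mathcal M(n,S)\asymp\min\big\{1,(S/n)^{1/\max(2,\alpha)}\big\}.
$$

The lower bounds use a randomized trial with equal assignment probabilities and a class of two constant policies. They remain valid when treatments are assigned adaptively. For the baseline criterion they also hold with zero costs, provided that each contrast $\ell_{0d}$ with $d\neq0$ takes both signs.

The same proofs apply to estimating a sharp bound, or equivalently a transport value.

**Corollary 4.3** (Estimating sharp bounds). Let $\ell:\mathcal Y^K\to[-1,1]$ be Borel and nonconstant, and define $\psi$ from $\dim_\gamma(\ell)$. Consider the minimax expected absolute error for estimating $W_\ell(\mu)$ from $n$ draws of each marginal. It tends to zero if and only if every $\dim_\gamma(\ell)$ is finite. It obeys the bounds of Theorem 4.2 with $S=1$.

### 4.3 The role of covariates

The bound of Ben-Michael et al. (2024) has three parts: the complexity of $\Pi$, a product of nuisance errors, and the regret of the intermediate classifiers. With two policies and known assignment probabilities, the first two parts are $O(n^{-1/2})$. The next result shows that no method can dispense with a third, for any nonadditive utility.

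**Corollary 4.4** (Simple policies do not make learning easy). For every nonadditive utility and $S\geq2$, even with a class of two constant policies, the minimax excess loss is at least
$$\kappa\min\{1,\sqrt{S/n}\}/\log^4n.$$
It is at least $\kappa$ when $S\ge Cn^2$.

Hence, if the sharp bounds condition on a covariate with infinitely many values, only additive utilities can be learned uniformly. One can still use such covariates by conditioning on the leaves of a decision tree, and choosing the tree from the data.

To make this precise, let $\mathcal B$ be a countable class of measurable covariate sets with VC dimension at most $v$, where $v\ge1$. Consider rules that partition the covariate space into at most $S$ cells from $\mathcal B$ and assign one treatment to each cell. Score each rule by the baseline criterion (2), with its own cells as strata and zero costs. This score is an upper bound on the rule's true expected utility loss.

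**Corollary 4.5** (General covariates). Suppose that $D$ is independent of $(X,\mathbf Y)$ and $\Pr(D=d)\ge\eta$ for all $d$. Over any class of such rules, a rule that minimizes the plug-in score to within $1/n$ has expected excess score at most
$$C\Big\{\psi(n/S)\log^2n+\sqrt{Sv\log n/n}\Big\}.$$

## 5 Application to "do no harm" utilities

Throughout, utilities are shifted and scaled to lie in $[0,1]$, and $\lambda>0$ is the weight on harm. Rates are stated up to logarithms, for $2\le S\le n$.

### 5.1 One continuous endpoint and several treatments

Let $\mathcal Y\subset\mathbb R$ and
$$u(d;y)=\phi(y_d)-\lambda H(y_0-y_d),$$
where $\phi$ is bounded and measurable and $H$ is bounded and nondecreasing. For bounded outcomes, $\phi(y)=y$ and $H(z)=\mathbb 1\{z>0\}$ give the utility proposed in the supplement of Ben-Michael et al. (2024).

Up to an additive function, each contrast is monotone in every coordinate except possibly $y_0$. By Proposition 3.1(c), $\dim_\gamma\le1+C/\gamma$. Both criteria are therefore learnable at rate $\sqrt{S/n}$, for any $K$. No density, smoothness, or margin condition is needed.

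### 5.2 Several endpoints

Let $K=2$ and $\mathcal Y=[0,1]^q$ with $q\ge2$. Suppose that, up to an additive function,
$$\ell_{01}(y)=\lambda\max_{j\le q}\mathbb 1\{y_{1j}<y_{0j}\}.$$
This is the physician's loss from Section 1. Parts (b) and (c) of Proposition 3.1 give $\dim_\gamma(\ell_{01})\le q(1+\lambda/\gamma)$. The baseline criterion is thus learnable at rate $\sqrt{S/n}$.

The regret criterion also involves $\ell_{10}=-\ell_{01}$. Take points $z^1,\dots,z^m$, none of which dominates another coordinatewise. The profiles $(z^i,z^i)$ are unharmed, and every other pairing is harmed. They form a $\lambda$-lock for $\ell_{10}$, and $m$ is arbitrary. The regret criterion is therefore not learnable.

This failure needs neither covariates nor costs. Let treatment give a fixed benefit $2\lambda/3$, less $\lambda$ if it harms. Let control outcomes be uniform on the points $z^i$, with $m\ge4$ even.

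- If treated outcomes have the same law, the harm probability ranges over $[0,1]$. Treating has worst-case regret $\lambda/3$ and withholding has $2\lambda/3$.
- If treated outcomes are uniform on one randomly chosen point from each pair $\{z^{2j-1},z^{2j}\}$, the range is $[1/2,1]$. The regrets become $\lambda/3$ and $\lambda/6$.

The decision reverses, but the two cases cannot be distinguished when $m\gg n^2$.

### 5.3 Graded harm

Suppose instead that $u$ is Hölder continuous with exponent $\zeta\in(0,1]$ in outcomes in $[0,1]^q$. Proposition 3.1(d) gives $\dim_\gamma\le C\gamma^{-q/\zeta}$, so both criteria are learnable at rate $(S/n)^{\min(1/2,\zeta/q)}$. This rate is optimal when a contrast is a negative multiple of $\|y_1-y_0\|^\zeta$, because the profiles $(z,z)$ on a grid form a lock. For a single transport problem, this recovers the exponent of Manole and Niles-Weed (2024). It also shows that every exponent in $(0,1/2]$ occurs.

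## 6 Discussion

The lock dimension separates counterfactual utilities into three groups. For the first, policy comparisons are identified. For the second, they are only partially identified, but the minimax policy can be learned. For the third, the minimax policy is determined by the observable distribution, yet no sample size guarantees a good approximation to it. A decision maker can check the group before collecting data, and the answer can depend on the comparison policy.

Several questions remain. We do not know whether the factor $n^{o(1)}$ in Theorem 4.2 can be reduced to a power of $\log n$ for every utility. We have kept $K$ fixed and considered deterministic policies. Finally, our guarantees are uniform over distributions and costs, and particular populations can be easier.

## A Proofs and derivations

We use the Efron–Stein, Bernstein, and bounded differences inequalities, the contraction principle, and Dudley's entropy bound in their standard forms (Boucheron, Lugosi, and Massart, 2013; Wainwright, 2019).

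### A.1 Main results

**Proof of Proposition 3.1.** In a lock, let $y^{i\leftarrow j}$ be $y^i$ with its $a$th coordinate taken from $y^j$. For $i\ne j$, (3) gives
$$
\ell(y^{i\leftarrow j})-\ell(y^i)\le g_a(j)-g_a(i)-\gamma.\tag{5}
$$
So the values $g_a(i)$ lie in an interval of length $\omega$. Adding (5) to its counterpart with $i$ and $j$ exchanged gives
$$
\ell(y^i)+\ell(y^j)-\ell(y^{i\leftarrow j})-\ell(y^{j\leftarrow i})\ge2\gamma.\tag{6}
$$
In particular, the outcomes $y_a^i$ are distinct. The same statements hold with $b$ in place of $a$.

(a) An additive function can be absorbed into the $g_k$. If $\ell$ is additive, the left side of (6) vanishes, so no lock has size two.

Conversely, suppose all mixed second differences of $\ell$ vanish. Then the effect of changing one coordinate does not depend on the others, and $\ell$ is additive. Otherwise, there are two profiles that differ only in coordinates $a,b$ and for which the left side of (6) equals some $2\gamma>0$. Subtracting row and column constants from their $2\times2$ table of losses leaves $0$ on the diagonal and $-\gamma$ off it. They form a lock.

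(b) Assign each profile of a lock to an index $j$ attaining the maximum at that profile. The profiles assigned to $j$ form a lock for $\ell_j$.

(c) We may assume monotonicity in coordinate $a$. If $j\ne i$ and $y_a^j\succeq y_a^i$, then (5) gives $g_a(j)\ge g_a(i)+\gamma$. The values $g_a(i)$ are thus $\gamma$-separated.

(d) We may assume the Lipschitz condition in coordinate $a$. Then (6) gives $\rho(y_a^i,y_a^j)\ge\gamma$. ∎

**Verification of example (4).** Taking $f_1=f_2$ equal to $0$ at a finite set $E$ and $2$ elsewhere yields the potential $\mathbb 1\{y_0\in E\}$. In any lock we may assume $a\in\{1,2\}$. With the other coordinates fixed, $\ell=1$ for all but at most one value of $y_a$. Choose $i$ to maximize $g_a(i)$. By (5), $\ell(y^{i\leftarrow j})<1$ for every $j\ne i$. The outcomes $y_a^j$ are distinct, so there is at most one such $j$. ∎

**Proof of Theorem 4.1.** Clearly 2 implies 1. If $\dim_\gamma=\infty$, Lemma A.7(b) with $S'=1$ gives $\mathcal M(n,S)\ge\gamma/100$. So 1 implies 3.

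The excess loss of the plug-in policy is at most
$$
2\sum_xp(x)\max_\ell\big|\widehat W_\ell^x-W_\ell(\mu^x)\big|+8\sum_x|\hat p(x)-p(x)|,\tag{7}
$$
where $\ell$ ranges over the contrasts in (2). The second sum has expectation at most $\min\{2,\sqrt{S/n}\}$.

Conditionally on all covariates and assignments, the outcomes in stratum $x$ are independent samples from the $\mu_k^x$. Let $r_x$ be the smallest of their sizes. Chernoff's bound gives
$$
\Pr\{r_x<\eta np(x)/2\}\le Ke^{-\eta np(x)/8}.\tag{8}
$$
Assume 3. Strata with $np(x)<\sqrt n$ have total mass at most $S/\sqrt n$. For the others, apply (8) and the second bound of Lemma A.4. The expectation of (7) is then at most $C\gamma+o(1)$, uniformly in $\Pi$, $c$, and $P$, for each fixed $\gamma$. This proves 2. ∎

**Proof of Theorem 4.2.** *Upper bound.* The right side of (8) is at most $C\psi(np(x))$. By the first bound of Lemma A.4, the expected error in stratum $x$ is at most $C\psi(np(x))\log^2n$. The two monotonicity properties of $\psi$ give
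$$
\sum_xp(x)\psi(np(x))\le\psi(n/S)\sum_x\Big\{p(x)+\sqrt{p(x)/S}\Big\}\le2\psi(n/S).\tag{9}
$$
Substitute this in (7), and use $\min\{1,\sqrt{S/n}\}\le\psi(n/S)$.

*Lower bound.* By Lemma A.7(a), it suffices to consider large $n$. Put $S'=\min\{S-1,\lfloor n/2\rfloor\}$ and $t=n/S'\ge2$. Either $t\le2n/S$ or $t\le3$, so $\psi(t)\ge\psi(n/S)/2$.

To apply Lemma A.7(c), we need a lock that contributes much more to the rate than all far smaller locks do. Let $\beta=\sqrt{\log\log n/\log n}\le1/2$ and
$$
G=\sup\big\{\gamma m^{1/2-\beta}:\ 0<\gamma\le1,\ m\text{ an integer},\ 1\le m\le\min(\dim_\gamma,t)\big\}\ge1.
$$
Then
$$
\sqrt r\,\psi(r)\le2Gr^\beta\qquad(0<r\le t).\tag{10}
$$
For $r\ge1$ this follows by rounding $\min(\dim_\gamma,r)$ down. For $r<1$ it follows from $\sqrt r\le r^\beta$.

Some contrast has a $\gamma$-lock of even size $m\le t$ with $\gamma m^{1/2-\beta}\ge\kappa G$. To see this, take a lock attaining at least $G/2$. If its size is at least two, discard one profile when the size is odd. If its size is one, then $G\le2$, and a fixed lock of size two from Proposition 3.1(a) suffices.

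For this lock and $s\le1$, (10) gives
$$
s\,\psi(s^2m)\le2Gs^{2\beta}m^{\beta-1/2}\le C\gamma s^{2\beta}.
$$
The condition of Lemma A.7(c) therefore holds for $s=(C\log n)^{-3/(2\beta)}$ with $C$ large. Hence
$$
\mathcal M(n,S)\ge\frac{\kappa s\gamma\sqrt m}{\sqrt t\,\log n}\ge\frac{\kappa sG}{\sqrt t\,\log n}\ge\frac{\kappa s\,n^{-\beta}}{\log n}\,\psi(t),
$$
where the last step uses (10) at $r=t$. Both $\log(1/s)$ and $\beta\log n$ are $O(\sqrt{\log n\log\log n})$.

*Power laws.* If $\dim_\gamma\asymp\gamma^{-\alpha}$, then $\psi(r)\asymp\min\{1,r^{-1/\max(2,\alpha)}\}$.

For $\alpha\le2$, take a fixed lock of size two and $s=\kappa/\log^3n$. Since $\psi\le1$, Lemma A.7(c) gives
$$
\mathcal M(n,S)\ge\kappa\sqrt{S'/n}\,/\log^4n.\tag{11}
$$
For $\alpha>2$, take $m=2\lfloor t/2\rfloor$ and $\gamma=\kappa m^{-1/\alpha}$. Then $s\psi(s^2m)\le C\gamma s^{1-2/\alpha}$, and the lemma applies with $s=(C\log^3n)^{-\alpha/(\alpha-2)}$. ∎

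**Proof of Corollary 4.3.** The upper bounds are Lemma A.4. For the lower bounds, repeat the preceding arguments with $S'=1$, using the estimation statement of Lemma A.5. If $\ell$ is additive, then $\psi(n)=n^{-1/2}$ and Lemma A.7(a) suffices. ∎

**Proof of Corollary 4.4.** The derivation of (11) used only nonadditivity. For the second claim, apply Lemma A.7(b) to a lock of size two with $S'=S-1$. ∎

**Proof of Corollary 4.5.** Put $\Lambda=Cv\log n$. Write $p_B$ for the probability of a cell $B$, and $W_B$ for the worst-case value of a contrast in it. We use two standard facts about VC classes (Haussler, 1995; Vapnik, 1998).

- There is $\mathcal B_0\subset\mathcal B$ of size at most $n^{Cv}$ such that each $B\in\mathcal B$ has a neighbor $B'\in\mathcal B_0$ with $p_{B\triangle B'}\le1/n$.
- With probability at least $1-1/n$, each such symmetric difference contains at most $\Lambda$ sampled units. This follows from the relative deviation inequality.

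Apply Bernstein's inequality to the cell counts. Conditionally on covariates and assignments, apply Lemma A.4 and the bounded differences inequality, using (1). By a union bound, the following hold for all $B'\in\mathcal B_0$ with probability at least $1-C/n$, where $p=p_{B'}$. First, $|\hat p-p|\le C(\sqrt{p\Lambda/n}+\Lambda/n)$. Second, if $np\ge C\Lambda$, each arm has at least $\eta np/2$ units in $B'$ and
$$|\widehat W_{B'}-W_{B'}|\le C\Big\{\psi(np)\log^2n+\sqrt{\Lambda/(np)}\Big\}.$$

When $np\ge C\Lambda$, (1) shows that passing from $B'$ to $B$ changes both $\widehat W$ and $W$ by at most $C\Lambda/(np)$. Otherwise, $p_B$ and $\hat p_B$ are $O(\Lambda/n)$. So, simultaneously for all $B\in\mathcal B$,
$$
|\hat p_B\widehat W_B-p_BW_B|\le C\Big\{p_B\psi(np_B)\log^2n+\sqrt{p_B\Lambda/n}+\Lambda/n\Big\}.
$$
Sum over the cells of a rule and use (9). This proves the claim when $S\Lambda\le n$. Otherwise the claim is trivial. ∎

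### A.2 Auxiliary lemmas

Fix a Borel $\ell:\mathcal Y^K\to[-1,1]$ with $\dim_\gamma(\ell)\le\dim_\gamma$ for all $\gamma$. Constants in Lemmas A.1–A.4 depend only on $K$.

For a list of profiles $y^1,\dots,y^N$ and a treatment $a$, let $\mathcal H_a$ consist of the functions
$$
h(i)=\max_{\mathbf i:\,i_a=i}\Big\{\ell(y^{\mathbf i})-\sum_{k\ne a}f_k(i_k)\Big\},\qquad f_k:[N]\to[0,2].\tag{12}
$$
These satisfy $|h|\le2K$. For probability vectors $w_0,\dots,w_{K-1}$ on $[N]$, write $W(w)$ for $W_\ell$ at the marginals $\sum_iw_k(i)\delta_{y_k^i}$. Any coupling of the outcomes lifts to a coupling of the indices, so $W(w)$ is the value of a linear program on $[N]^K$.

**Lemma A.1** (Duality). For any weights $w$ and $w'$,
$$W(w)\ge W(w')-\sum_k\sup_{h\in\mathcal H_k}\langle w_k'-w_k,h\rangle.$$

*Proof.* Linear programming duality gives $f_k$ with $\sum_kf_k(i_k)\ge\ell(y^{\mathbf i})$ for all $\mathbf i$ and $\sum_k\langle w_k,f_k\rangle=W(w)$. Replace $f_0,\dots,f_{K-1}$ in turn by the smallest function that preserves feasibility. This preserves optimality.

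After step $k$, each value $f_k(i)$ occurs in a tight constraint. Later steps only lower values, so that constraint stays tight. Thus each final $f_k$ is given by the maximum in (12) in terms of the others. It follows that each has oscillation at most $2$. Subtracting minima then shows that $f_k\in\mathcal H_k$ up to a constant. Finally, $W(w')\le\sum_k\langle w_k',f_k\rangle$ by weak duality. ∎

**Lemma A.2** (Compression). For $0<\gamma\le1$, the class $\mathcal H_a$ has a cover of radius $2K\gamma$ in the supremum norm whose log cardinality is at most $C\dim_\gamma\log^2(2N/\gamma)$.

*Proof.* Assume $\dim_\gamma<\infty$, and relabel so that $a=0$. Fix $h\in\mathcal H_0$. For each $i$, choose indices $z_1(i),\dots,z_{K-1}(i)$ attaining (12). For $t\in[N]^{K-1}$ and nonempty $B\subset[N]$, define
$$
F(i,t)=\ell\big(y_0^i,y_1^{z_1(t_1)},\dots,y_{K-1}^{z_{K-1}(t_{K-1})}\big)-\sum_{k\ge1}f_k(z_k(t_k)),\qquad h_B(i)=\max_{t\in B^{K-1}}F(i,t).
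$$
Then $h_B\le h$, with equality on $B$, and $h_B$ increases with $B$. Say that $B$ *serves* $i$ if $h_B(i)\ge h(i)-K\gamma$.

*Step 1: few elements are indispensable.* Let $|B|\ge2$, and let $U$ be the set of $i\in B$ not served by $B\setminus\{i\}$. We claim that $|U|\le2K^2\dim_\gamma$.

For $i\in U$, let $h^j(i)$ be the maximum of $F(i,t)$ over $t\in B^{K-1}$ with $t_1,\dots,t_j\ne i$. Then $h^0(i)=h(i)$ and $h^{K-1}(i)<h(i)-K\gamma$. So some $b=b(i)$ satisfies
$$h^b(i)\le h^{b-1}(i)-\gamma.$$
Let $t(i)$ attain $h^{b-1}(i)$. Its $b$th entry must be $i$.

Join distinct $i,i'\in U$ if $i'$ occurs in $t(i)$ or $i$ occurs in $t(i')$. Each tuple contributes at most $K-2$ edges. Every subgraph therefore has a vertex of degree at most $2K-4$, and the graph can be colored with $2K-3$ colors. Hence there is an independent set $I\subset U$ on which $b(i)=b$ is constant, with $|I|\ge|U|/(2K^2)$.

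To $i\in I$ attach the profile that appears in $F(i,t(i))$, and set
$$g_0(i)=h^{b-1}(i),\qquad g_k(i)=f_k\big(z_k(t_k(i))\big)\quad(k\ge1).$$
The equality in (3) holds by construction. A recombination $(i,i_1,\dots,i_{K-1})\in I^K$ corresponds to the tuple $t$ with $t_k=t_k(i_k)$.

For $k<b$ we have $t_k\ne i$. This follows from the definition of $h^{b-1}$ when $i_k=i$, and from the independence of $I$ otherwise. So $F(i,t)\le g_0(i)$. If also $i_b\ne i$, then $t_b=i_b\ne i$, and $F(i,t)\le h^b(i)\le g_0(i)-\gamma$. The profiles form a $\gamma$-lock, which proves the claim.

*Step 2: a small set serves every index.* Let $r=4K^2\dim_\gamma$, and let $E\subset[N]$ have more than $r$ elements. Draw $r+1$ distinct elements of $E$ in random order. By Step 1 and exchangeability, the first $r$ serve the last with probability at least $1/2$. So some $r$ elements serve at least half of $E$. A set of at most $r$ elements serves itself.

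Apply this repeatedly to the indices not yet served. The union of the chosen sets is a set $B$ that serves all of $[N]$, with $|B|\le r\log_2(2N)$.

*Step 3: counting.* Round each $f_k$ down to multiples of $\gamma$. This changes $h_B$ by at most $K\gamma$. The resulting function is determined by $(K-1)|B|$ pairs, each consisting of an index and a rounded value. Each pair has at most $3N/\gamma$ possibilities. ∎

**Lemma A.3** (Rademacher averages). Let $j_1,\dots,j_r\in[N]$ with $1\le r\le N$, and let $\varepsilon_1,\dots,\varepsilon_r$ be independent uniform signs. Then $r^{-1}\mathbb E\sup_{h\in\mathcal H_a}|\sum_i\varepsilon_ih(j_i)|$ is bounded by each of
$$
C\psi(r)\log^2(2N)\qquad\text{and}\qquad C\Big\{\gamma+\sqrt{\dim_\gamma/r}\,\log(2N/\gamma)\Big\}\quad(0<\gamma\le1).
$$

*Proof.* The second bound follows from Lemma A.2 and the maximal inequality for finite classes.

Restricted to $r$ points, the class also has a $2K\gamma$-cover of size $(2/\gamma)^r$. Its log covering number is therefore at most
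$$C\min(\dim_\gamma,r)\log^2(2N/\gamma)\le Cr\psi(r)^2\gamma^{-2}\log^2(2N/\gamma).$$
Dudley's bound, truncated at $\gamma=1/r$, gives $Cr^{-1/2}+C\psi(r)\int_{1/r}^1\gamma^{-1}\log(2N/\gamma)\,d\gamma$. Since $r^{-1/2}\le\psi(r)$, the first bound follows. ∎

**Lemma A.4** (Plug-in error). Let $\hat\mu_k$ be the empirical laws of independent samples of sizes $n_k\ge r\ge1$ from $\mu_k$. Then $\mathbb E|W_\ell(\hat\mu)-W_\ell(\mu)|$ obeys both bounds of Lemma A.3 with $N=(K+1)r$.

*Proof.* By (1) and the Efron–Stein inequality, the variance is at most $C/r$. The mean of a measurably chosen optimal coupling of $\hat\mu$ is a coupling of $\mu$, so $\mathbb EW_\ell(\hat\mu)\le W_\ell(\mu)$. It remains to bound the expectation from below. By concavity, subsampling can only lower it, so assume that all $n_k=r$.

Fix any coupling $\nu$ of $\mu$. Draw $N$ independent profiles from $\nu$, in batches $0,\dots,K$ of size $r$. Let $w_k$ be uniform on batch $k$, and let every $w_k'$ be uniform on batch $K$. Then $W(w)$ has the law of $W_\ell(\hat\mu)$, and $\mathbb EW(w')\ge\int\ell\,d\nu$.

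Exchanging corresponding members of batches $k$ and $K$ preserves the law of the list. It only relabels the arguments of the functions in $\mathcal H_k$. Making these exchanges independently at random shows that $\mathbb E\sup_{h\in\mathcal H_k}\langle w_k'-w_k,h\rangle$ is at most twice either bound of Lemma A.3. Apply Lemma A.1 and take the supremum over $\nu$. ∎

For the lower bounds, let $\ell=\ell_{d'd}$ with $d'\in\mathcal C$ and $d\ne d'$, and let $1\le S'\le S-1$. Consider marginals $\mu^1,\dots,\mu^{S'}$ in which only one arm $a$ is unknown. Put
$$T=\frac1{S'}\sum_xW_\ell(\mu^x).$$
The *reduced experiment* consists of $n$ draws of $(X,Y(a))$, with $X$ uniform on $[S']$.

**Lemma A.5** (From testing to policy choice). Suppose that two finitely supported priors on the unknown marginals satisfy three conditions:

- the laws of the reduced experiment are within total variation $1/2$;
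- the means of $T$ differ by at least $4\delta$;
- the standard deviation of $T$ under each is at most $\delta/4$.

Then $\mathcal M(n,S)\ge\delta/11$. The same lower bound holds for the minimax expected absolute error in estimating $T$.

*Proof.* Let $\tau\in[-1,1]$ be the midpoint of the two means. Let $\Pi$ consist of the constant policies $d$ and $d'$. Give the $S'$ strata equal masses totaling $1/2$. In them, let $d'$ cost $0$ and every other treatment cost $1$. The maximum in (2) is then attained at $d'$. It equals $W_\ell(\mu^x)+1$ for policy $d$, and $0$ for policy $d'$.

Put the remaining mass on one more stratum, in which all units have a known profile $y^*$. Choose its costs in $[0,3]$ so that $c(d',x)-c(d,x)=1+\tau+\ell(y^*)$. Then
$$R_{\sup}(d)-R_{\sup}(d')=(T-\tau)/2.$$

Take the potential outcomes to be independent given $X$, and assign treatments uniformly. The trial can be simulated from the reduced experiment, as can any adaptive trial with $n$ units. Any test between the priors thus has error probabilities summing to at least $1/2$.

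By Chebyshev's inequality, under each prior $T$ lies at least $\delta$ from $\tau$, on the side of its mean, with probability at least $15/16$. So under one of the priors, the learner has excess loss at least $\delta/2$ with probability at least $3/16$. For estimation, use the test that compares the estimate with $\tau$. ∎

If $\mathcal C=\{d'\}$ and $\ell$ takes both signs, costs are unnecessary. Choose $y^*$ from two fixed profiles with losses of opposite signs, so that $\tau\ell(y^*)\le0$. Give its stratum mass $\xi=|\tau|/(|\tau|+|\ell(y^*)|)$. The difference in losses is then $(1-\xi)(T-\tau)$, and $1-\xi\ge\kappa$.

**Lemma A.6** (A sparse prior and a dense prior). Let $L\ge1$ be an integer, $0<s\le1/4$, and $A>0$. There are symmetric, finitely supported laws $Q_0,Q_1$ on $[-A,A]$ with equal moments up to order $2L$ such that
$$
Q_0(\theta\ne0)\le4s^2,\qquad \mathbb E_{Q_1}|\theta|\ge\frac{4sA}{5L},\qquad\mathbb E_{Q_0}\theta^2=\mathbb E_{Q_1}\theta^2\le4s^2A^2.
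$$

*Proof.* Let $\Omega(z)=z\prod_{i=1}^L(z^2-i^2)$. For every polynomial $P$ of degree at most $2L$, Lagrange interpolation at $-L,\dots,L$ gives
$$
\frac{P(s)+P(-s)}2=\sum_{j=-L}^L\alpha_jP(j),\qquad\alpha_j=\frac{s\,\Omega(s)}{(s^2-j^2)\,\Omega'(j)}.
$$
The coefficients are symmetric and sum to one. We have $|\Omega(s)|\le s(L!)^2$ and $|\Omega'(j)|=(L+j)!\,(L-j)!\ge(L!)^2$. Hence
$$\sum_{j\ne0}|\alpha_j|\le\sum_{j\ne0}\frac{s^2}{j^2-s^2}\le4s^2,$$
and so $\alpha_0>0$. The measures
$$\sum_j\alpha_j^+\delta_j\qquad\text{and}\qquad\tfrac12(\delta_s+\delta_{-s})+\sum_j\alpha_j^-\delta_j$$
have equal moments up to order $2L$, and their common mass lies in $[1,5/4]$. Normalize them and rescale by $A/L$. ∎

**Lemma A.7** (Locks are hard to learn).

(a) If $\ell$ is nonconstant, then $\mathcal M(n,S)\ge\kappa/\sqrt n$.

Now suppose that $\ell$ has a $\gamma$-lock of even size $m$, with $\gamma\le1$.

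(b) If $mS'\ge2\max\{n^2,1024/\gamma^2\}$, then $\mathcal M(n,S)\ge\gamma/100$.

(c) There is a constant $C_1$ such that, if $mS'\le n$, $0<s\le1/4$, and $s\,\psi(s^2m)\le\gamma/(C_1\log^3n)$, then
$$\mathcal M(n,S)\ge\frac{\kappa\,\gamma s}{\log n}\sqrt{\frac{mS'}n}.$$

*Proof.* (a) Two profiles that differ in a single coordinate have different losses. Let that coordinate take its two values with probabilities $1/2\pm\kappa/\sqrt n$, in either order, and keep the other coordinates fixed. Then $T$ is a nonconstant affine function of the probability. For small $\kappa$, Pinsker's inequality shows that Lemma A.5 applies with $S'=1$.

For (b) and (c), split the lock into pairs in each stratum. There are $J=mS'/2$ pairs in all. Make every arm other than $a$ uniform on the indices of the lock. In arm $a$ of stratum $x$, give indices $2j-1$ and $2j$ the weights $(1+\theta_{xj})/m$ and $(1-\theta_{xj})/m$, where $|\theta_{xj}|\le1$.

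Every coupling of the indices in stratum $x$ has $\Pr(i_a\ne i_b)\ge\sum_j|\theta_{xj}|/m$. At $\theta=0$, the diagonal coupling is optimal. So (3) gives
$$
T(\theta)\le T(0)+\frac1{2J}\sum_{x,j}\theta_{xj}\{g_a(2j-1)-g_a(2j)\}-\frac\gamma{2J}\sum_{x,j}|\theta_{xj}|.
$$
By (1), $T$ is $1/J$-Lipschitz in each $\theta_{xj}$. If these coordinates are independent with a common symmetric law $Q$, it follows that
$$
\mathbb ET\le T(0)-\frac\gamma2\,\mathbb E_Q|\theta|,\qquad\operatorname{Var}T\le\frac{\mathbb E_Q\theta^2}J.\tag{13}
$$

Each observation in the reduced experiment consists of a uniformly chosen pair and a sign with mean $\theta_{xj}$.

(b) Compare $Q=\delta_0$ with the uniform law on $\{-1,1\}$. The two experiments agree unless some pair is sampled twice, which has probability at most $n^2/(2J)\le1/2$. By (13), Lemma A.5 applies with $\delta=\gamma/8$.

(c) Let $L=\lceil\log_2n\rceil$. If $\gamma\sqrt J<160L$, the claim follows from (a). Otherwise, use the priors of Lemma A.6 with $A^2=J/(4n)$. We check the three conditions of Lemma A.5.

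*The experiments are close.* The numbers of observations in the pairs have the same law under both priors. Given these numbers, different pairs are independent. For a pair observed $Z$ times, the signs have density $\mathbb E_Q\prod_{i\le Z}(1+\theta\sigma_i)$ with respect to the uniform law.

Expand the product into orthonormal monomials. The moments of the two priors agree up to order $2L$, and the $k$th moments differ by at most $A^k$. The squared $L^2$ distance between the two densities is therefore at most $\sum_{k>2L}\binom ZkA^{2k}$. Since $\mathbb E\binom Zk\le(n/J)^k$, its expectation is at most
$$\sum_{k>2L}4^{-k}\le4^{-2L}.$$
Summing over pairs, the total variation distance is at most $J4^{-L}/2\le1/2$.

*The means differ.* Under $Q_1$, (13) gives
$$\mathbb ET\le T(0)-\frac{2\gamma sA}{5L}.$$
Under $Q_0$, let $M$ be the number of nonzero $\theta_{xj}$ in a given stratum, so that $\mathbb EM\le2s^2m$. Given their absolute values, their signs are independent and uniform. Apply Lemma A.1 with $w'$ uniform, then the contraction principle, and then Lemma A.3 with $N=m$. This gives
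$$
T(0)-\mathbb ET\le\frac{CA}m\,\mathbb E[M\psi(M)]\log^2n,
$$
with $M\psi(M)=0$ when $M=0$. The monotonicity properties of $\psi$ imply $M\psi(M)\le(M+s^2m)\psi(s^2m)$. Hence, for large enough $C_1$,
$$
T(0)-\mathbb ET\le CAs^2\psi(s^2m)\log^2n\le\frac{\gamma sA}{5L}.
$$
The means thus differ by at least $4\delta$, where $\delta=\gamma sA/(20L)$.

*The values concentrate.* By (13), the standard deviation under either prior is at most $2sA/\sqrt J$. This is at most $\delta/4$ because $\gamma\sqrt J\ge160L$. Lemma A.5 completes the proof. ∎

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44.

Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.

Ben-Michael, E., Imai, K., and Jiang, Z. (2024). Policy learning with asymmetric counterfactual utilities. *Journal of the American Statistical Association*, 119. arXiv:2206.10479.

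Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42.

Develin, M., Santos, F., and Sturmfels, B. (2005). On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*. Cambridge University Press.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69.

Hundrieser, S., Staudt, T., and Munk, A. (2022). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

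Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *Advances in Neural Information Processing Systems*, 35.

Koch, B. and Imai, K. (2025). Statistical decision theory with counterfactual loss. arXiv:2505.08908, revised December 2026.

Koch, B., Imai, K., and Strzalecki, T. (2026). An axiomatic foundation for decisions with counterfactual utility. arXiv:2605.05521.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Manuscript.

Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34.

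Manski, C. F. (2005). *Social Choice with Partial Knowledge of Treatment Response*. Princeton University Press.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28.

Ober-Reynolds, D. (2023). Estimating functionals of the joint distribution of potential outcomes with optimal transport. arXiv:2311.09435.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.

Voronin, A. (2025). Generalized optimal transport. arXiv:2507.22422.

Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Zhang, Y., Luo, S., and He, Y. (2026). Orthogonal policy learning with ordinal outcomes. arXiv:2609.22637.
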